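\documentclass{article}

\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sqn}[1]{\|#1\|^2}
\newcommand{\abr}[1]{\langle #1\rangle}
\newcommand{\alg}[1]{\textsf{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\textbf{The Stochastic Proximal Point Method with Operator Correction\\ under Second-Order Similarity: The Exponent Is $4/3$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
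Sadiev, Condat and Richt\'arik proved that the stochastic proximal point method with operator correction (SPPM-OC) solves $\mu$-strongly monotone inclusions with $\delta$-similar operators in $\cO(\kappa^2\log\frac1\epsilon)$ iterations, where $\kappa=\delta/\mu\geq1$. We determine how far this can be improved under second-order similarity, which coincides with their assumption for affine operators. As $\kappa\to\infty$, the worst-case complexity is $(2^{2/3}/3+o(1))\,\kappa^{4/3}\log\frac1\epsilon$. One saddle-point problem in $\mathbb{R}^4$ gives the lower bound for all minibatch sizes and all stepsizes chosen before sampling. For their method L-SVRP, with a constant stepsize and refresh probability $p$, the optimal coefficient of $\log\frac1\epsilon$ is $\Theta(1/p+\min\{\kappa^2,(\kappa^2/p)^{2/3}\})$. The exponent $4/3$ persists under nonadaptive anchoring, averaging and over-relaxation within epochs. Evaluating the correction at a reflected point lowers it to $1$, up to a logarithm.
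\end{abstract}

\tableofcontents

\section{Introduction}

Let $\cX$ be a finite-dimensional real Hilbert space, and let $A_\xi$, $\xi\sim\cD$, be random monotone operators on $\cX$ with mean $A$. We study the problem
\begin{equation}\label{eq:problem}
\text{Find}~~x^\star\in\cX~~\text{such that}~~0\in A(x^\star).
\end{equation}
It is a \emph{finite sum} if $\cD$ is uniform on $n$ elements. \citet{sad24} analyzed two variance-reduced methods for \eqref{eq:problem}, \alg{SPPM-OC} and \alg{L-SVRP}. Both apply the resolvent of a sampled operator to a point shifted by the difference between that operator and $A$. We establish matching upper and lower bounds for these two methods.

\subsection{Motivation}

Suppose that the operators are $\mu$-strongly monotone and $\delta$-similar, and let $\kappa\eqdef\delta/\mu$. The bounds of \citet{sad24} involve no Lipschitz constant, but they are quadratic in $\kappa$. The lower bounds for general distributed methods under second-order similarity are linear in $\kappa$, and they are attained by methods with an additional extragradient-type step \citep{bez21,bez23}. This leaves a gap between $\kappa$ and $\kappa^2$ for the plain corrected resolvent step. The gap is present even for affine operators, such as those in the experiments of \citet{sad24}.

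We show that neither exponent is the right one. Under strong monotonicity and second-order similarity (Assumptions~\ref{as:mon} and~\ref{as:sim}), we obtain the following.
\begin{itemize}
\item The complexity of \alg{SPPM-OC} scales as $\kappa^{4/3}$, and we find the leading constant. Neither minibatching nor adapting the stepsize to the past improves this constant (Section~\ref{sec:oc}).
\item For \alg{L-SVRP} with a constant stepsize, the rate of \citet{sad24} has the optimal order when $p\leq1/\kappa$. For larger $p$, the term $\kappa^2$ must be replaced by $(\kappa^2/p)^{2/3}$ (Section~\ref{sec:svrp}).
\item For a class of nonadaptive snapshot methods containing both algorithms, epochs of length $M\ll\kappa^2$ give a best worst-case contraction factor of $1-\Theta(M^{2/3}\kappa^{-4/3})$ per evaluation of $A$ (Section~\ref{sec:snap}).
\item A reflected variant, which lies outside this class, contracts by $1-\Omega(\sqrt M/\kappa)$ per evaluation of $A$ (Section~\ref{sec:refl}).
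\end{itemize}
All lower bounds use linear operators on $\mathbb{R}^4$, which also satisfy the assumptions of \citet{sad24}.

\section{Definitions and Properties of the Corrected Resolvent}

We use standard facts on monotone operators from \citet{bau17}. All maps depending on $\xi$ are assumed measurable. Throughout, $\kappa\geq1$, and a point $x$ has \emph{accuracy} $\epsilon\in(0,\frac12]$ if $\E\sqn{x-x^\star}$ is at most $\epsilon$ times the initial squared distance to $x^\star$.

\subsection{Monotonicity and Similarity}

\begin{assumption}[strong monotonicity]\label{as:mon}
The operator $A$ and all the $A_\xi$ are maximally monotone and $\mu$-strongly monotone, for some $\mu>0$.
\end{assumption}

Thus $x^\star$ exists and is unique, and all resolvents are everywhere defined, single-valued and nonexpansive.

\begin{assumption}[second-order similarity]\label{as:sim}
We have $A_\xi=A+B_\xi$ for single-valued maps $B_\xi:\cX\to\cX$ such that, for all $x,y\in\cX$,
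\begin{equation}\label{eq:sim}
\E B_\xi(x)=0\qquad\text{and}\qquad\E\sqn{B_\xi(x)-B_\xi(y)}\leq\delta^2\sqn{x-y}.
\end{equation}
\end{assumption}

For gradients, this is the assumption of \citet{kha23} and \citet{jia24}. The common part $A$ may be set-valued, so constraints and nonsmooth regularizers are allowed. The discontinuous example of \citet[Section~2.3]{sad24} satisfies Assumption~\ref{as:sim}, with $B_2(x)=-B_1(x)=2x-4$.

For single-valued operators, the \emph{expected similarity} of \citet{sad24} is \eqref{eq:sim} restricted to $y=x^\star$. For affine operators, the two conditions are equivalent, with the same $\delta$. Our upper bounds do not cover nonlinear operators that satisfy only the restricted condition.

\subsection{The Corrected Resolvent}

For a stepsize $\gamma>0$, a base point $z$ and a \emph{snapshot} $w$, let
\begin{equation}
T^\gamma_\xi(z,w)\eqdef(I+\gamma A_\xi)^{-1}\big(z+\gamma B_\xi(w)\big).
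\end{equation}
As in \citet{sad24}, the correction $B_\xi(w)$ is the difference of matching elements of $A_\xi(w)$ and $A(w)$. Each new snapshot therefore costs one evaluation of $A$. For a finite sum, we count this as $n$ operator calls, and an evaluation of $A_\xi$ or of its resolvent as one call.

A \emph{minibatch} is a tuple $(\xi_1,\ldots,\xi_\tau)$ whose entries each have law $\cD$ conditionally on the past. The entries need not be independent of each other. For instance, a random permutation of all $n$ terms of a finite sum is a minibatch.

\begin{lemma}[one corrected step]\label{lem:step}
Let Assumptions~\ref{as:mon} and~\ref{as:sim} hold. Fix $z,w\in\cX$, and let $u\eqdef T^\gamma_\xi(z,w)$, $\eta\eqdef\gamma\delta$ and $S\eqdef(\E\sqn{u-w})^{1/2}$. Then
\begin{equation}\label{eq:coarse}
(1+\gamma\mu)^2\,\E\sqn{u-x^\star}\leq\sqn{z-x^\star}+\eta^2\sqn{w-x^\star}.
\end{equation}
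If $\eta\leq\frac12$, we also have
\begin{equation}\label{eq:fine}
(1+2\gamma\mu)\,\E\sqn{u-x^\star}\leq\sqn{z-x^\star}-\E\sqn{u-z}+4\eta^2S\,\|w-x^\star\|.
\end{equation}
\end{lemma}

Inequality \eqref{eq:coarse} is the estimate used by \citet{sad24}. When $z=w$, maximizing the right-hand side of \eqref{eq:fine} over $S$ reduces the error from order $\eta^2$ to order $\eta^4$. Balancing $\eta^4$ against $\gamma\mu=\eta/\kappa$ gives the exponent $4/3$. The proof compares $u$ with a point that does not depend on the sample, namely $(I+\gamma A)^{-1}(z)$. In minimization, \citet{jia24} and \citet{tov25} use a related comparison with the mean of the next iterate.

\subsection{A Family of Linear Problems}

Fix $n\geq2$, and identify $\mathbb{R}^4$ with $\mathbb{C}^2$. For $a,b\in\mathbb{C}$ with $\re a\geq\mu$ and $\re b\geq\mu$, let $\cP(a,b)$ be the finite sum with
\begin{equation}
A=\begin{pmatrix}a&0\\0&b\end{pmatrix},\qquad
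B_\xi=\ii\delta\begin{pmatrix}0&\xi\\\bar\xi&0\end{pmatrix},\qquad
\xi\text{ uniform on the $n$-th roots of unity}.
\end{equation}
Each $B_\xi$ is skew-Hermitian, $\|B_\xi x\|=\delta\|x\|$, and $\E B_\xi=0$. Hence both assumptions hold, and $x^\star=0$. On $\cP(a,b)$, all methods are started at the point $(1,0)$.

For $n=2$, we can write $A_\xi=R+\ii H_\xi$ with real symmetric matrices $R$ and $H_\xi$. With $x=y+\ii z$, this is the saddle-point operator of
\[
(y,z)\in\mathbb{R}^2\times\mathbb{R}^2\mapsto\tfrac12\abr{y,Ry}-\abr{z,H_\xi y}-\tfrac12\abr{z,Rz},
\]
a function of the form used in the experiments of \citet{sad24}.

\begin{lemma}[mean of the first coordinate]\label{lem:mean}
In $\cP(a,b)$, for fixed $z,w\in\mathbb{C}^2$ and $\gamma>0$, the point $u=T^\gamma_\xi(z,w)$ satisfies
\begin{equation}\label{eq:mean}
\E u_1=\frac{z_1+mw_1}{Q},\qquad\text{where}\quad m\eqdef\frac{\gamma^2\delta^2}{1+\gamma b},\quad Q\eqdef1+m+\gamma a.
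\end{equation}
Moreover, $\re m>0$.
\end{lemma}

The second coordinate feeds the lag $u_1-w_1$ back into the first one, multiplied by $m$. Since $m$ does not depend on $\xi$, averaging cannot remove this feedback. We will choose the phase of $m$ so that it turns a slow rotation around $x^\star$ into an outward drift.

\section{SPPM with Operator Correction (SPPM-OC)}\label{sec:oc}

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} stepsizes $\gamma_k>0$, minibatch sizes $\tau_k\geq1$, initial point $x^0\in\cX$
\FOR{$k=0,1,\ldots$}
\STATE Draw a minibatch $(\xi_1,\ldots,\xi_{\tau_k})$
\STATE $x^{k+1}\eqdef\frac1{\tau_k}\sum_{l=1}^{\tau_k}T^{\gamma_k}_{\xi_l}(x^k,x^k)$
\ENDFOR
\end{algorithmic}
\caption{\alg{SPPM-OC}, with optional minibatching}\label{alg:oc}
\end{algorithm}

The method of \citet{sad24} is the case $\tau_k=1$. With all $n$ operators in every minibatch, Algorithm~\ref{alg:oc} is the operator version of \alg{DANE} \citep{sha14}.

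\begin{theorem}\label{th:oc_up}
Let Assumptions~\ref{as:mon} and~\ref{as:sim} hold. Run \alg{SPPM-OC} with any minibatch sizes and a constant stepsize $\gamma$ such that $\eta\eqdef\gamma\delta<\frac12$. Then, for every $k\geq0$,
\begin{equation}
\E\sqn{x^k-x^\star}\leq\Big(1+\frac{\eta^2}2\Big)q^k\sqn{x^0-x^\star},\qquad
q\eqdef\Big(1+\frac{\eta^4(1+\eta)^2}{4(1-2\eta)}\Big)\Big(1+\frac{4\gamma\mu}{2+\eta^2}\Big)^{-1}.
\end{equation}
\end{theorem}

For $\kappa>16$, we can take $\eta$ equal to
\[
\eta_\star\eqdef(2/\kappa)^{1/3}.
\]
Then $\gamma\mu=\eta_\star^4/2$ and $q=1-\frac34\eta_\star^4+\cO(\eta_\star^5)$ as $\kappa\to\infty$. The next theorem shows that the constant $\frac34$ is optimal.

\begin{theorem}\label{th:oc_low}
Let $\kappa>16$, $n\geq2$, $a\eqdef\mu+\ii\delta\eta_\star/2$ and $b\eqdef\mu+\ii\delta/\eta_\star$. Run \alg{SPPM-OC} on $\cP(a,b)$, where $\gamma_k>0$ and $\tau_k$ may depend on the problem and on everything that precedes the draw at iteration $k$. Then, for every $k\geq0$,
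\begin{equation}
\E\sqn{x^k-x^\star}\geq\Big(1+\frac{3\eta_\star^4}{4(1-\eta_\star^2)}\Big)^{-k}\sqn{x^0-x^\star}.
\end{equation}
\end{theorem}

Consequently, as $\kappa\to\infty$ and uniformly in $\epsilon\leq\frac12$, the worst-case iteration complexity of optimally tuned \alg{SPPM-OC} is
\[
\Big(\frac{2^{2/3}}3+\cO(\kappa^{-1/3})\Big)\,\kappa^{4/3}\log\frac1\epsilon.
\]

The best contraction factor in \citet[Theorem~2]{sad24} is $\kappa^2/(1+\kappa^2)$. For the values $\mu=1$ and $\delta=26.5$ used in their experiments, it is about $0.9986$. Theorem~\ref{th:oc_up} with $\eta=\frac14$ gives $q\approx0.9850$, which shortens the guaranteed run about tenfold.

For strongly convex minimization under \eqref{eq:sim}, \citet{jia24} proved that \alg{DANE} needs only $\cO(\kappa\log\frac1\epsilon)$ rounds. Theorem~\ref{th:oc_low} shows that this guarantee does not extend to saddle-point problems, even quadratic ones with two clients. It is classical that proximal steps with a fixed relative error can fail without an additional correcting step \citep{sol99}. Here the errors are generated by the operator correction itself, and the two theorems quantify their cost. Sharp method-specific bounds under similarity were recently obtained for \alg{SCAFFOLD}, in minimization, by \citet{tov26}.

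\section{The Loopless Variance-Reduced Method (L-SVRP)}\label{sec:svrp}

\alg{L-SVRP} refreshes its snapshot with probability $p$. It was introduced for minimization by \citet{kha23} and extended to inclusions by \citet{sad24}.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} stepsize $\gamma>0$, probability $p\in(0,1]$, initial point $x^0=w^0\in\cX$
\FOR{$k=0,1,\ldots$}
\STATE Draw $\xi\sim\cD$ and set $x^{k+1}\eqdef T^\gamma_\xi(x^k,w^k)$
\STATE Independently, set $w^{k+1}\eqdef x^{k+1}$ with probability $p$, and $w^{k+1}\eqdef w^k$ otherwise
\ENDFOR
\end{algorithmic}
\caption{\alg{L-SVRP}}
\end{algorithm}

Its rate is governed by
\begin{equation}
\rho\eqdef\min\Big\{p,\ \max\big\{\kappa^{-2},(p/\kappa^2)^{2/3}\big\}\Big\}=
\begin{cases}
p&\text{if }p\leq\kappa^{-2},\\
\kappa^{-2}&\text{if }\kappa^{-2}\leq p\leq\kappa^{-1},\\
(p/\kappa^2)^{2/3}&\text{if }p\geq\kappa^{-1}.
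\end{cases}
\end{equation}

\begin{theorem}\label{th:svrp_up}
Let Assumptions~\ref{as:mon} and~\ref{as:sim} hold. Then \alg{L-SVRP} with $\gamma=\rho/(4\mu)$ satisfies, for every $k\geq0$,
\begin{equation}
\E\sqn{x^k-x^\star}\leq\frac54\Big(1+\frac\rho8\Big)^{-k}\sqn{x^0-x^\star}.
\end{equation}
\end{theorem}

\begin{theorem}\label{th:svrp_low}
For every $n\geq2$, $p\in(0,1]$ and constant stepsize $\gamma>0$, there is a problem $\cP(a,b)$ on which \alg{L-SVRP} satisfies
\begin{equation}
\limsup_{k\to\infty}\big(\E\sqn{x^k-x^\star}\big)^{1/k}\geq1-48\rho.
\end{equation}
Moreover, if $p\geq\kappa^{-2}$ and $\frac{\gamma\mu}{1+\gamma\mu}>24\rho$, the problem can be chosen so that $\E x^k$ does not converge to $x^\star$.
\end{theorem}

With the best constant stepsize, the worst-case linear convergence factor is therefore $1-\Theta(\rho)$, where
\[
\frac1\rho=\Theta\Big(\frac1p+\min\Big\{\kappa^2,\Big(\frac{\kappa^2}p\Big)^{2/3}\Big\}\Big).
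\]
The corresponding coefficient in \citet[Theorem~3]{sad24} is $1/p+\kappa^2$. It has the right order exactly when $p=\cO(1/\kappa)$. Raising $p$ from $\kappa^{-2}$ to $\kappa^{-1}$ does not change the order of the iteration count, but raising it further does.

For a finite sum, an iteration costs $\Theta(1+pn)$ calls on average. Since $1+pn\geq\max\{1,pn,(pn)^{2/3}\}$, the choice $p=1/n$ minimizes $(1+pn)/\rho$ up to a constant. The resulting value is
\[
\Theta\big(n+\min\{\kappa^2,\ n^{2/3}\kappa^{4/3}\}\big).
\]
This improves on $n+\kappa^2$ when $n\ll\kappa$.

\section{General Snapshot Methods}\label{sec:snap}

One could try to accelerate \alg{L-SVRP} by varying the stepsizes, averaging the inner iterates, pulling them toward the snapshot, or over-relaxing. The following template allows all of these.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} epoch lengths $\ell_k\geq1$, stepsizes $\gamma_{kj}>0$, coefficients $c_{kjl}\geq0$ and $c_{kl}\geq0$, initial point $w^0$
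\FOR{$k=0,1,\ldots$}
\FOR{$j=1,\ldots,\ell_k$}
\STATE $z^j\eqdef w^k+\sum_{l=1}^{j-1}c_{kjl}(u^l-w^k)$
\STATE $u^j\eqdef$ the average of $T^{\gamma_{kj}}_\xi(z^j,w^k)$ over a new minibatch
\ENDFOR
\STATE $w^{k+1}\eqdef w^k+\sum_{l=1}^{\ell_k}c_{kl}(u^l-w^k)$
\ENDFOR
\end{algorithmic}
\caption{Snapshot method}\label{alg:snap}
\end{algorithm}

For $M\geq1$, we call Algorithm~\ref{alg:snap} an \emph{$M$-snapshot method} under two conditions. First, the lengths $\ell_k$ are drawn in advance, independently, with $\E\ell_k^2\leq M^2$. Second, the stepsizes, coefficients and minibatch sizes are deterministic given the lengths. They may depend on the problem, and they need not be bounded. For example, \alg{SPPM-OC} with a fixed schedule is a $1$-snapshot method, and \alg{L-SVRP} is a $(\sqrt2/p)$-snapshot method.

\begin{theorem}\label{th:snap_low}
Let $n\geq2$ and $M\geq1$, with $7(M/\kappa^2)^{2/3}<1$. There is a problem $\cP(a,b)$ on which every $M$-snapshot method satisfies, for every $k\geq0$,
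\begin{equation}
\E\sqn{w^k-x^\star}\geq\Big(1-7\Big(\frac M{\kappa^2}\Big)^{2/3}\Big)^k\sqn{w^0-x^\star}.
\end{equation}
\end{theorem}

This bound is attained, up to the constant, by adding the anchoring step of \citet{ala22} to \alg{L-SVRP}. \alg{Anchored L-SVRP} is Algorithm~\ref{alg:snap} with single samples, a constant stepsize, and
\[
\mathrm{Prob}(\ell_k=j)=p(1-p)^{j-1},\qquad u^0=w^k,\qquad z^j=(1-p)u^{j-1}+pw^k,\qquad w^{k+1}=u^{\ell_k}.
\]

\begin{theorem}\label{th:snap_up}
Let Assumptions~\ref{as:mon} and~\ref{as:sim} hold, and let $p\in[\kappa^{-2},1]$. Then \alg{Anchored L-SVRP} with $\gamma=\frac1{2\mu}(p/\kappa^4)^{1/3}$ satisfies, for every $k\geq0$,
\begin{equation}
\E\sqn{w^k-x^\star}\leq\Big(1-\frac14\Big(\frac1{p\kappa^2}\Big)^{2/3}\Big)^k\sqn{w^0-x^\star}.
\end{equation}
\end{theorem}

Given $M\in[1,\kappa^2]$, choose $p$ so that $\E\ell_k^2=(2-p)/p^2=M^2$. Then $1/M\leq p\leq\sqrt2/M$, and the factor in Theorem~\ref{th:snap_up} is at most $1-\frac16(M/\kappa^2)^{2/3}$. For a finite sum, $p=\max\{1/n,\kappa^{-2}\}$ gives an expected cost of $\cO\big((n+n^{1/3}\kappa^{4/3})\log\frac1\epsilon\big)$ calls. Thus anchoring improves the dependence on $n$, but the exponent of $\kappa$ remains $4/3$.

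\section{SPPM with Reflected Operator Correction}\label{sec:refl}

A snapshot method evaluates its correction at the point where the epoch starts. We now evaluate it at a prediction of the point where the epoch will end, using the reflection of \citet{mal15}.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} stepsize $\gamma>0$, integer $M\geq1$, initial point $x^{-1}=x^0\in\cX$
\FOR{$k=0,1,\ldots$}
\STATE $w^k\eqdef2x^k-x^{k-1}$ and $u^0\eqdef x^k$
\FOR{$j=1,\ldots,M$}
\STATE Draw $\xi\sim\cD$ and set $u^j\eqdef T^{\gamma/j}_\xi\big(\frac{j-1}ju^{j-1}+\frac1jx^k,\ w^k\big)$
\ENDFOR
\STATE $x^{k+1}\eqdef u^M$
\ENDFOR
\end{algorithmic}
\caption{\alg{Reflected SPPM-OC}}
\end{algorithm}

\begin{theorem}\label{th:refl}
Let Assumptions~\ref{as:mon} and~\ref{as:sim} hold, and let $M\leq36\kappa^2$. Then \alg{Reflected SPPM-OC} with $\gamma=\sqrt M/(6\delta)$ satisfies, for every $k\geq0$,
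\begin{equation}
\E\sqn{x^k-x^\star}\leq\frac{180\kappa^2}M\Big(1+\frac{\sqrt M}{6\kappa}\Big)^{-k}\sqn{x^0-x^\star}.
\end{equation}
\end{theorem}

For $M=1$, the iteration is $x^{k+1}=T^\gamma_\xi(x^k,2x^k-x^{k-1})$. It has the same cost per step as \alg{SPPM-OC}, and its complexity is $\cO(\kappa\log\frac\kappa\epsilon)$. The exponent $4/3$ is therefore due to the placement of the snapshot, and it is not a limitation of the oracle.

For a finite sum, $M=\min\{n,\lceil\kappa^2\rceil\}$ gives $\cO\big((n+\sqrt n\,\kappa)\log\frac\kappa\epsilon\big)$ calls. The coefficient $n+\sqrt n\,\kappa$ was already attained by \citet{bez23}, for Lipschitz operators, using a distinguished server operator and a Tseng-type step. Theorem~\ref{th:refl} requires none of these and applies to any distribution $\cD$. Approximating a proximal step by a variance-reduced inner loop is an idea of \citet{car19}. Our proof uses a Lyapunov function built on residuals, in the spirit of the analysis of the reflected gradient method by \citet{cai23}.

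\begin{thebibliography}{99}

\bibitem[Alacaoglu and Malitsky(2022)]{ala22}
A.~Alacaoglu and Y.~Malitsky. Stochastic variance reduction for variational inequality methods. In \emph{COLT}, 2022.

\bibitem[Bauschke and Combettes(2017)]{bau17}
H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.

\bibitem[Beznosikov et~al.(2021)]{bez21}
A.~Beznosikov, G.~Scutari, A.~Rogozin, and A.~Gasnikov. Distributed saddle-point problems under data similarity. In \emph{NeurIPS}, 2021.

\bibitem[Beznosikov et~al.(2023)]{bez23}
A.~Beznosikov, M.~Tak\'a\v{c}, and A.~Gasnikov. Similarity, compression and local steps: Three pillars of efficient communications for distributed variational inequalities. In \emph{NeurIPS}, 2023.

\bibitem[Cai and Zheng(2023)]{cai23}
Y.~Cai and W.~Zheng. Accelerated single-call methods for constrained min-max optimization. In \emph{ICLR}, 2023.

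\bibitem[Carmon et~al.(2019)]{car19}
Y.~Carmon, Y.~Jin, A.~Sidford, and K.~Tian. Variance reduction for matrix games. In \emph{NeurIPS}, 2019.

\bibitem[Jiang et~al.(2024)]{jia24}
X.~Jiang, A.~Rodomanov, and S.~U. Stich. Federated optimization with doubly regularized drift correction. In \emph{ICML}, 2024.

\bibitem[Khaled and Jin(2023)]{kha23}
A.~Khaled and C.~Jin. Faster federated optimization under second-order similarity. In \emph{ICLR}, 2023.

\bibitem[Malitsky(2015)]{mal15}
Y.~Malitsky. Projected reflected gradient methods for monotone variational inequalities. \emph{SIAM Journal on Optimization}, 25(1):502--520, 2015.

\bibitem[Sadiev et~al.(2024)]{sad24}
A.~Sadiev, L.~Condat, and P.~Richt\'arik. Stochastic proximal point methods for monotone inclusions under expected similarity. arXiv:2405.14255, 2024.

\bibitem[Shamir et~al.(2014)]{sha14}
O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In \emph{ICML}, 2014.

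\bibitem[Solodov and Svaiter(1999)]{sol99}
M.~V. Solodov and B.~F. Svaiter. A hybrid projection-proximal point algorithm. \emph{Journal of Convex Analysis}, 6(1):59--70, 1999.

\bibitem[Tovmasyan et~al.(2025)]{tov25}
Z.~Tovmasyan, G.~Malinovsky, L.~Condat, and P.~Richt\'arik. Revisiting stochastic proximal point methods: Generalized smoothness and similarity. arXiv:2502.03401, 2025.

\bibitem[Tovmasyan et~al.(2026)]{tov26}
Z.~Tovmasyan, S.~Hanzely, E.~Shulgin, P.~Richt\'arik, and S.~U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

\end{thebibliography}

\newpage
\appendix
\noindent{\huge\textbf{Appendix}}

\bigskip\noindent
In all proofs, $g\eqdef\gamma\mu$ and $\eta\eqdef\gamma\delta=g\kappa$. By translation, we assume $x^\star=0$. Subtracting the constant $B_\xi(0)$ from both $A_\xi$ and $B_\xi$ preserves the assumptions and leaves $T^\gamma_\xi$ unchanged. So we may also assume
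\[
B_\xi(0)=0,\qquad0\in A_\xi(0),\qquad\E\sqn{B_\xi(x)}\leq\delta^2\sqn x.
\]
In one-step estimates, $\E$ denotes the expectation conditional on the past.

\section{Proof of Lemma~\ref{lem:step}}

We have $z+\gamma B_\xi(w)-u\in\gamma A_\xi(u)$ and $0\in\gamma A_\xi(0)$. By strong monotonicity,
\begin{equation}\label{eq:star}
\abr{z+\gamma B_\xi(w)-u,u}\geq g\sqn u.
\end{equation}
Hence $(1+g)\|u\|\leq\|z+\gamma B_\xi(w)\|$. Squaring and taking expectations gives \eqref{eq:coarse}.

Let $y\eqdef(I+\gamma A)^{-1}(z)$, $d\eqdef\|w-y\|$ and $e\eqdef\gamma\big(B_\xi(w)-B_\xi(y)\big)$. The point $y$ does not depend on $\xi$, so $\E\sqn e\leq\eta^2d^2$. Since $z+\gamma B_\xi(y)-y\in\gamma A_\xi(y)$, monotonicity of $A_\xi$ at $u$ and $y$ gives $\sqn{u-y}\leq\abr{e,u-y}$. Therefore
\begin{equation}\label{eq:firm}
\|u-y\|\leq\|e\|\qquad\text{and}\qquad\|2(u-y)-e\|\leq\|e\|.
\end{equation}
By Minkowski's inequality, $d\leq S+\eta d$, that is,
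\begin{equation}\label{eq:Sd}
S\geq(1-\eta)d.
\end{equation}
In \eqref{eq:star}, we use $2\abr{z-u,u}=\sqn z-\sqn u-\sqn{u-z}$ and $\E\abr{B_\xi(w),y}=0$ to obtain
\begin{equation}\label{eq:basic}
(1+2g)\E\sqn u\leq\sqn z-\E\sqn{u-z}+2\E\abr{\gamma B_\xi(w),u-y}.
\end{equation}
By Cauchy--Schwarz and \eqref{eq:firm}, the last term is at most $2\eta^2d\|w\|$. If $\eta\leq\frac12$, then $d\leq2S$ by \eqref{eq:Sd}, and \eqref{eq:fine} follows.\qed

\section{Proof of Lemma~\ref{lem:mean}}

The equation $(I+\gamma A+\gamma B_\xi)u=z+\gamma B_\xi w$ reads
\[
(1+\gamma a)u_1+\ii\eta\xi(u_2-w_2)=z_1,\qquad(1+\gamma b)u_2+\ii\eta\bar\xi(u_1-w_1)=z_2.
\]
Eliminating $u_2$ and using $\xi\bar\xi=1$, we get
\[
Qu_1=z_1+mw_1+\ii\eta\xi\Big(w_2-\frac{z_2}{1+\gamma b}\Big).
\]
Since $\re(1+\gamma b)>0$, we have $\re m>0$, and so $Q\neq0$. The claim follows from $\E\xi=0$.\qed

\section{Proof of Theorem~\ref{th:oc_up}}

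Define
\[
\Phi(x)\eqdef\gamma^2\,\E_\xi\sqn{B_\xi(x)},\qquad V(x)\eqdef\sqn x+\tfrac12\Phi(x).
\]
By \eqref{eq:sim}, $\sqrt\Phi$ is $\eta$-Lipschitz. It vanishes at $0$, so $\sqn x\leq V(x)\leq(1+\eta^2/2)\sqn x$.

Let $x\eqdef x^k$, and define $u,y,d,e$ as in the proof of Lemma~\ref{lem:step}, with $z=w=x$. By convexity of the squared norm,
\[
\E\sqn{x^{k+1}}\leq\E\sqn u\qquad\text{and}\qquad\E\sqn{x^{k+1}-y}\leq\E\sqn{u-y}\leq\eta^2d^2.
\]
We split the last term of \eqref{eq:basic}. Polarization for the first part and \eqref{eq:firm} for the second give
\begin{align*}
2\E\abr{\gamma B_\xi(x),u-y}&=\E\abr{\gamma B_\xi(x),e}+\E\abr{\gamma B_\xi(x),2(u-y)-e}\\
&\leq\tfrac12\big(\Phi(x)-\Phi(y)+\eta^2d^2\big)+\eta^2d\|x\|.
\end{align*}
Next, $\sqrt{\Phi(y)}\leq\eta\|y\|\leq\eta\|x\|$. By the Lipschitz property and Minkowski's inequality,
\[
\E\Phi(x^{k+1})\leq\big(\sqrt{\Phi(y)}+\eta^2d\big)^2\leq\Phi(y)+2\eta^3d\|x\|+\eta^4d^2.
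\]
We add half of this inequality to \eqref{eq:basic}, and use $\E\sqn{u-x}\geq(1-\eta)^2d^2$ from \eqref{eq:Sd}. The terms in $\Phi(y)$ cancel, leaving
\begin{align*}
\E V(x^{k+1})+2g\,\E\sqn{x^{k+1}}
&\leq V(x)+\eta^2(1+\eta)d\|x\|-\Big((1-\eta)^2-\frac{\eta^2+\eta^4}2\Big)d^2\\
&\leq V(x)+\eta^2(1+\eta)d\|x\|-(1-2\eta)d^2\\
&\leq V(x)+\frac{\eta^4(1+\eta)^2}{4(1-2\eta)}\sqn x.
\end{align*}
The two bounds on $V$ now give $\E V(x^{k+1})\leq qV(x^k)$. Iterating proves the theorem.\qed

\section{Proof of Theorem~\ref{th:oc_low}}

Let $h\eqdef\eta_\star^2/2<\frac18$. Write an arbitrary stepsize as $\gamma=t\eta_\star/\delta$ with $t>0$, and let $c\eqdef1+2h^2t$. Since $\eta_\star/\kappa=2h^2$, we have
\[
\gamma a=2h^2t+\ii ht,\qquad1+\gamma b=c+\ii t,\qquad m=\frac{2ht^2(c-\ii t)}{c^2+t^2}.
\]
The inequality $c^2+t^2\geq2ct$ gives
\[
\re m\leq ht\qquad\text{and}\qquad\frac{t^4}{c^2+t^2}=t^2-\frac{c^2t^2}{c^2+t^2}\geq t^2-\frac{ct}2.
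\]
Expanding $|Q|^2=|(1+m)+\gamma a|^2$, we obtain
\begin{align*}
\frac{|Q|^2-|1+m|^2}{h^2}&=(1+4h^2)t^2+4t(1+\re m)-\frac{4t^4}{c^2+t^2}\\
&\leq6t-(3-4h-8h^2)t^2\\
&\leq6t-3(1-2h)t^2\ \leq\ \frac3{1-2h}.
\end{align*}
As $|1+m|\geq1$, it follows that, for every $\gamma>0$,
\[
\Big|\frac Q{1+m}\Big|^2\leq1+\frac{3h^2}{1-2h}=1+\frac{3\eta_\star^4}{4(1-\eta_\star^2)}\eqqcolon C.
\]
Condition on everything that precedes the draw at iteration $k$, including $\gamma_k$ and $\tau_k$. By Lemma~\ref{lem:mean}, $x^{k+1}_1$ has conditional mean $(1+m)x^k_1/Q$. By Jensen's inequality, its conditional second moment is at least $|x^k_1|^2/C$. Since $x^0=(1,0)$, we conclude that $\E\sqn{x^k}\geq\E|x^k_1|^2\geq C^{-k}$.\qed

\section{Proof of Theorem~\ref{th:svrp_up}}

Here $g=\rho/4\leq p/4$. Let $x\eqdef x^k$, $w\eqdef w^k$, $u\eqdef x^{k+1}$ and $S\eqdef(\E\sqn{u-w})^{1/2}$. Set $\beta\eqdef0$ if $p\leq1/\kappa$, and $\beta\eqdef p/(2-p)$ otherwise. We first show that
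\begin{equation}\label{eq:claim}
(1+2g)\E\sqn u+\Big(1+\frac p4\Big)(1-p)\beta S^2\leq\sqn x+\beta\sqn{x-w}+\frac g2\sqn w.
\end{equation}
If $p\leq1/\kappa$, then $\eta^2=g^2\kappa^2\leq g/4$, and \eqref{eq:claim} follows from \eqref{eq:coarse}.

If $p>1/\kappa$, then $g^3\kappa^4=p^2/64$. Thus $\eta^4=gp^2/64$ and $\eta\leq\frac14$. Young's inequality gives
\[
\frac p2S^2\leq\E\sqn{u-x}+\beta\sqn{x-w}
\]
and
\[
4\eta^2S\|w\|\leq\frac{p^2}8S^2+\frac{32\eta^4}{p^2}\sqn w=\frac{p^2}8S^2+\frac g2\sqn w.
\]
Inserting both into \eqref{eq:fine} proves \eqref{eq:claim}, because
\[
\frac p2-\frac{p^2}8=\Big(1-\frac p2\Big)\Big(1-\frac p4\Big)\beta\geq\Big(1+\frac p4\Big)(1-p)\beta.
\]

Now let $V^k\eqdef\sqn{x^k}+\frac gp\sqn{w^k}+\beta\sqn{x^k-w^k}$. Averaging over the sample and the refresh,
\[
\E V^{k+1}=(1+g)\E\sqn u+\frac gp(1-p)\sqn w+(1-p)\beta S^2.
\]
We multiply by $1+g/2$, and use $(1+g/2)(1+g)\leq1+2g$ and $1+g/2\leq1+p/4$. By \eqref{eq:claim},
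\[
\Big(1+\frac g2\Big)\E V^{k+1}\leq\sqn x+\beta\sqn{x-w}+\frac gp\Big(\frac p2+\Big(1+\frac p4\Big)(1-p)\Big)\sqn w\leq V^k.
\]
The theorem follows, since $g/2=\rho/8$ and $V^0\leq\frac54\sqn{x^0}$.\qed

\section{Proof of Theorem~\ref{th:svrp_low}}

Let $X_k\eqdef\E x^k_1$ and $W_k\eqdef\E w^k_1$, so that $\E\sqn{x^k}\geq|X_k|^2$. By Lemma~\ref{lem:mean},
\begin{equation}\label{eq:rec}
X_{k+1}=\frac{X_k+mW_k}Q,\qquad W_{k+1}=(1-p)W_k+pX_{k+1},\qquad X_0=W_0=1.
\end{equation}
Let $\sigma\eqdef g/(1+g)$. We distinguish three cases.

\paragraph{Case 1: $p<\kappa^{-2}$.} Here $\rho=p$. Take $a=b=\mu$, so that $m$ is real and positive. With probability $(1-p)^k$, no refresh occurs in the first $k$ iterations. Conditionally on this event, the mean of the first coordinate starts at $1$ and evolves by $X\mapsto(X+m)/(1+m+g)$. It therefore stays above the fixed point $m/(m+g)$. Hence $\E\sqn{x^k}\geq(1-p)^km^2/(m+g)^2$.

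\paragraph{Case 2: $p\geq\kappa^{-2}$ and $\sigma\leq24\rho$.} Take $a=b=\mu$ again. If $W_k\geq X_k>0$, then \eqref{eq:rec} gives
\[
W_k\geq X_{k+1}\geq\frac{1+m}{1+m+g}X_k\geq(1-\sigma)X_k,
\]
and so $W_{k+1}\geq X_{k+1}>0$. By induction, $\E\sqn{x^k}\geq(1-\sigma)^{2k}$. Finally, $(1-\sigma)^2\geq1-48\rho$.

\paragraph{Case 3: $p\geq\kappa^{-2}$ and $\sigma>24\rho$.} Then $\sigma\kappa^2\geq24$ and $\sigma^3\kappa^4\geq18p^2$. Since $g\geq\sigma$, the number $s\eqdef\eta^2/(1+g)=g\sigma\kappa^2$ satisfies
\begin{equation}\label{eq:s}
s\geq24g\qquad\text{and}\qquad s^2\geq18p^2g.
\end{equation}
We construct a problem for which \eqref{eq:rec} has an eigenvalue of modulus one. Define $b$ by $1+\gamma b=(1+g)(1-\ii)$. Then $\re b=\mu$ and $m=\frac s2(1+\ii)$. Define $t$, $\lambda$ and $a$ by
\[
t\eqdef\min\Big\{\frac p8,\frac s{6p}\Big\},\qquad\lambda\eqdef\frac{1+\ii t}{1-\ii t},\qquad\gamma a\eqdef\frac1\lambda-1-m\,\frac{\lambda-1}{\lambda-1+p}.
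\]
We have $\frac{\lambda-1}{\lambda-1+p}=\frac{2\ii t}{p+\ii(2-p)t}$ and $(2-p)t\leq p/4$. Therefore
\[
\re(\gamma a)=st\,\frac{p-(2-p)t}{p^2+(2-p)^2t^2}-\frac{2t^2}{1+t^2}
\geq\frac{2st}{3p}-2t^2\geq\frac{st}{3p}=\min\Big\{\frac s{24},\frac{s^2}{18p^2}\Big\}.
\]
By \eqref{eq:s}, $\re a\geq\mu$, so $\cP(a,b)$ is a valid problem.

Let $c\eqdef\lambda m/(\lambda-1+p)$. The definition of $a$ gives $1+cp=\lambda Q$. Hence, by \eqref{eq:rec},
\[
X_{k+1}+cW_{k+1}=\lambda(X_k+mW_k)+c(1-p)W_k=\lambda(X_k+cW_k).
\]
As $|\lambda|=1$, we get $|X_k+cW_k|=|1+c|$ for all $k$. This number is nonzero, since $c=-1$ would mean $\lambda(1+m)=1-p$, whereas $|1+m|>1$. If $X_k$ tended to $0$, then so would $W_k$ by \eqref{eq:rec}, which is a contradiction. So $\E x^k$ does not converge to $0$, and the upper limit in the theorem is at least $1$.\qed

\section{Proof of Theorem~\ref{th:snap_low}}

Let
\[
s\eqdef(\kappa M)^{-1/3},\qquad\Lambda\eqdef\frac\delta s,\qquad b\eqdef\mu+\ii\Lambda,\qquad\omega\eqdef\frac{\delta^2\Lambda}{|b|^2},\qquad a\eqdef\mu+\ii\omega.
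\]
Since $\Lambda\geq\mu$, we have $\delta s/2\leq\omega\leq\delta s$.

We first show that $Q$ is almost real for \emph{every} stepsize. From $|1+\gamma b|^2=1+2g+\gamma^2|b|^2$, we get
\[
\im Q=\gamma\omega-\frac{\gamma^3\delta^2\Lambda}{|1+\gamma b|^2}=\frac{\gamma\omega(1+2g)}{|1+\gamma b|^2}.
\]
Moreover, $\re Q\geq1+g$ and $|1+\gamma b|^2=(1+g)^2+\gamma^2\Lambda^2\geq2(1+g)\gamma\Lambda$. Thus
\begin{equation}\label{eq:arg}
0\leq\arg Q\leq\frac{\im Q}{\re Q}\leq\frac{\omega(1+2g)}{2\Lambda(1+g)^2}\leq\frac{s^2}2.
\end{equation}
Let $\alpha\eqdef\arctan(\mu/\omega)\leq2/(\kappa s)$ and $\varphi_j\eqdef\alpha+js^2/2$. Define the nested cones
\[
K_j\eqdef\big\{re^{-\ii(\pi/2+\varphi)}\ :\ r\geq0,\ 0\leq\varphi\leq\varphi_j\big\}.
\]
Then $-a\in K_0$, and by \eqref{eq:arg}, division by $Q$ maps $K_{j-1}$ into $K_j$.

We now condition on all epoch lengths, which fixes all parameters of the method. Let $W_k$ be the conditional mean of $w^k_1$. Consider an epoch $k$ with $\varphi_{\ell_k}<1$, so that $K_0,\ldots,K_{\ell_k}$ are convex. By Lemma~\ref{lem:mean} and induction on $j$, the conditional mean of $u^j_1$ is $(1+v_j)W_k$, where
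\[
v_j\eqdef\frac1{Q_j}\Big(\sum_{l=1}^{j-1}c_{kjl}v_l-\gamma_{kj}a\Big)\in K_j
\]
and $Q_j$ is the value of $Q$ at the stepsize $\gamma_{kj}$. It follows that $W_{k+1}=(1+v)W_k$ for some $v=re^{-\ii(\pi/2+\varphi)}\in K_{\ell_k}$. We have
\[
|1+v|^2=1-2r\sin\varphi+r^2\geq1-\sin^2\varphi\geq1-\varphi_{\ell_k}^2.
\]
Therefore $|W_{k+1}|^2\geq\max\{0,1-\varphi_{\ell_k}^2\}\,|W_k|^2$. This inequality is trivial when $\varphi_{\ell_k}\geq1$, so it holds in every epoch.

By Jensen's inequality and the independence of the lengths,
\[
\E\sqn{w^k}\geq\prod_{l=0}^{k-1}\E\max\{0,1-\varphi_{\ell_l}^2\}.
\]
Finally, Minkowski's inequality gives
\[
\big(\E\varphi_{\ell_l}^2\big)^{1/2}\leq\frac2{\kappa s}+\frac{Ms^2}2=\frac52\Big(\frac M{\kappa^2}\Big)^{1/3}.
\]
So each factor is at least $1-7(M/\kappa^2)^{2/3}$.\qed

\section{Proof of Theorem~\ref{th:snap_up}}

The choice of $\gamma$ gives $\eta\leq\frac12$, $\eta^4=gp/8$ and $g=\frac p2(p\kappa^2)^{-2/3}\leq\frac p2$. Condition on $w\eqdef w^k$, and continue the inner sequence $(u^j)$ for all $j$, independently of $\ell_k$.

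The map $z\mapsto\sqn z-\sqn{u-z}$ is affine. Hence
\[
\sqn{z^j}-\sqn{u^j-z^j}\leq(1-p)\sqn{u^{j-1}}+p\sqn w-p\sqn{u^j-w}.
\]
We insert this into \eqref{eq:fine}, and use
\[
4\eta^2S\|w\|-pS^2\leq\frac{4\eta^4}p\sqn w=\frac g2\sqn w.
\]
With $U_j\eqdef\E[\sqn{u^j}\mid w]$, we obtain
\[
(1+2g)U_j\leq(1-p)U_{j-1}+(p+g/2)U_0.
\]
In particular, $U_j\leq U_0$ for all $j$. Let $Y\eqdef\sum_{j\geq1}p(1-p)^{j-1}U_j=\E[\sqn{w^{k+1}}\mid w]$. Summing the last display with the weights $p(1-p)^{j-1}$ gives
\[
(1+2g)Y\leq(1-p)\big(pU_0+(1-p)Y\big)+(p+g/2)U_0.
\]
Since $p(2-p)+2g\leq3p$, this implies
\[
Y\leq\Big(1-\frac{3g/2}{p(2-p)+2g}\Big)U_0\leq\Big(1-\frac g{2p}\Big)U_0=\Big(1-\frac14(p\kappa^2)^{-2/3}\Big)\sqn{w^k}.
\]
Iterating over the epochs proves the theorem.\qed

\section{Proof of Theorem~\ref{th:refl}}

Here $g=\sqrt M/(6\kappa)\leq1$ and $\eta^2=M/36$. Define
\[
y^k\eqdef(I+\gamma A)^{-1}(x^k),\qquad r^k\eqdef x^k-y^k\in\gamma A(y^k),\qquad d^k\eqdef w^k-y^k,\qquad e^k\eqdef x^{k+1}-y^k.
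\]

We first bound the error $e^k$ of the inner loop. Since $r^k\in\gamma A(y^k)$, we have, for all $j$ and $\xi$,
\[
y^k=T^{\gamma/j}_\xi\Big(\frac{j-1}jy^k+\frac1jx^k,\ y^k\Big).
\]
By nonexpansiveness of the resolvent,
\[
j\|u^j-y^k\|\leq\big\|(j-1)(u^{j-1}-y^k)+\gamma\big(B_\xi(w^k)-B_\xi(y^k)\big)\big\|.
\]
We square and take expectations conditionally on the start of the epoch. The cross term vanishes, so
\[
j^2\,\E\sqn{u^j-y^k}\leq(j-1)^2\,\E\sqn{u^{j-1}-y^k}+\eta^2\sqn{d^k}.
\]
Summing over $j=1,\ldots,M$ gives
\begin{equation}\label{eq:inner}
\E\sqn{e^k}\leq\frac{\eta^2}M\sqn{d^k}=\frac1{36}\sqn{d^k}.
\end{equation}

For the outer loop, note that $y^{k+1}-y^k=e^k-r^{k+1}$ and $d^{k+1}=r^{k+1}-r^k+e^k$. Strong monotonicity of $A$ at $y^k$ and $y^{k+1}$ gives
\[
2g\sqn{r^{k+1}-e^k}\leq2\abr{r^{k+1}-r^k,e^k-r^{k+1}}
=\sqn{r^k}-\sqn{r^{k+1}}+\sqn{e^k}-\sqn{d^{k+1}-2e^k}.
\]
Applying $\sqn{v-v'}\geq\frac12\sqn v-\sqn{v'}$ to the first and last terms, we obtain
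\[
(1+g)\sqn{r^{k+1}}+\tfrac12\sqn{d^{k+1}}\leq\sqn{r^k}+(5+2g)\sqn{e^k}.
\]
Let $V^k\eqdef\sqn{r^k}+\frac14\sqn{d^k}$. Using $g\leq1$, \eqref{eq:inner} and $\frac7{36}\leq\frac14$, we get $(1+g)\E V^{k+1}\leq V^k$.

Finally, strong monotonicity at $y^k$ and $0$ gives $\abr{r^k,y^k}\geq g\sqn{y^k}$. As $x^k=y^k+r^k$, this implies
\[
\|r^k\|\leq\|x^k\|\leq\Big(1+\frac1g\Big)\|r^k\|\leq\frac2g\|r^k\|.
\]
Since $d^0=r^0$, we have $V^0\leq\frac54\sqn{x^0}$. Hence $\E\sqn{x^k}\leq5g^{-2}(1+g)^{-k}\sqn{x^0}$, which is the claim.\qed

\end{document}
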